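# Solving split variational inequalities without inverting the transformation: strong convergence and evaluation complexity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The algorithm of Yin, Hussain and Asiri for split variational inequalities inverts a nonlinear transformation $\phi$ exactly at every step. We give an algorithm that only evaluates $\phi$, provided that $\phi$ is strongly monotone, continuous and bounded on bounded sets. For a solvable problem whose first operator is inverse strongly $\phi$-monotone, it converges strongly to the viscosity solution without their condition (p). We require that the second operator be continuous, and that either the constraint set be separable or this operator be quasimonotone with every feasible zero a dual solution.

Suppose further that $\phi$ and the second operator are Lipschitz, and that $\phi$ has condition number $\kappa$. Then residual $\varepsilon$ is reached from distance $R$ with $O(\kappa R^2/\varepsilon^2)$ evaluations of $\phi$ and the first operator when these are defined on the whole space, and with an extra factor $1+\log\kappa$ otherwise. For $\kappa\ge3$ and $\varepsilon\le R/52$, every randomized algorithm needs $\Omega(\kappa R^2/\varepsilon^2)$ evaluations in high dimension.

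*Key words and phrases.* Split variational inequality, nonlinear transformation, quasimonotone operator, strong convergence, lower complexity bound.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The variational inequality of an operator $\psi:H\to H$ and its dual have the solution sets

$$\mathrm{Sol}(C,\psi)=\{u\in C:\langle\psi(u),y-u\rangle\ge0\ \ \forall y\in C\},\tag{1.1}$$

$$\mathrm{Sol}_d(C,\psi)=\{u\in C:\langle\psi(y),y-u\rangle\ge0\ \ \forall y\in C\}.\tag{1.2}$$

The second set is closed and convex, and it lies in the first when $\psi$ is continuous on $C$. The operator $\psi$ is *quasimonotone* if $\langle\psi(y),x-y\rangle>0$ implies $\langle\psi(x),x-y\rangle\ge0$ for all $x,y\in H$.

Two classical methods for (1.1) are the extragradient method [9] and Tseng's forward-backward-forward method [18],

$$y_n=\mathrm{proj}_C[x_n-\lambda\psi(x_n)],\qquad x_{n+1}=y_n+\lambda[\psi(x_n)-\psi(y_n)].\tag{1.3}$$

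Liu and Yang [11] proved weak convergence of a self-adaptive version of (1.3) for Lipschitz, sequentially weakly continuous, quasimonotone operators with a dual solution and finitely many other zeros in $C$. Wang, Liu and Yang [19] relaxed the weak continuity and the finiteness. Other projection methods find a primal solution of a single nonmonotone problem [23], and do so in Hilbert spaces without joint weak continuity [5].

Split variational inequalities were studied in [3] for linear transformations and in [22, 24] for nonlinear ones. Let $D\subset H$ be closed and convex, and let $\phi,\varphi:D\to H$. We seek $x\in D$ such that

$$\phi(x)\in\mathrm{Sol}_d(C,\psi)\quad\text{and}\quad\langle\varphi(x),y-\phi(x)\rangle\ge0\ \ \forall y\in C.\tag{1.4}$$

The second condition is a general variational inequality in the sense of Noor [14]. We write $\Xi$ for the solution set of (1.4).

Yin, Hussain and Asiri [24] consider the case $D=C=\phi(C)$. They assume that $\phi$ is weakly continuous and strongly monotone, that $\varphi$ is inverse strongly $\phi$-monotone, and that $\psi$ is quasimonotone, is Lipschitz on $C$ and satisfies

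(p) if $z_n\rightharpoonup z$ and $\liminf_n\|\psi(z_n)\|=0$, then $\psi(z)=0$.

Their Theorem 3.1 asserts that a viscosity version of (1.3) converges strongly to a point of $\Xi$, and they ask whether (p) can be removed. Each of their iterations ends with an equation

$$\phi(x_{n+1})=(1-\rho_n)\phi(x_n)+\rho_n\hat x_n,\tag{1.5}$$

which has to be solved exactly for $x_{n+1}$. As the next example shows, their theorem also needs an additional hypothesis.

**Example 1.1.** Take $C=[-1,1]$, $\phi=I$, $\varphi=0$, $\psi(x)=x^2$, and the zero map as the viscosity contraction. The hypotheses of [24, Theorem 3.1] hold, and $\Xi=\{-1\}$. However, the algorithm of [24] started at $0$ stays at $0$.

Equation (1.5) is itself a nonlinear problem, and its cost is hidden in the iteration count. Inexact implicit steps have a long history. He [7] used them for general variational inequalities, and recent work treats inexact warped resolvents [12] and proximal methods for monotone pairs of operators [10]. Without a transformation, Diakonikolas [4] bounded the total cost of Halpern's iteration with inexact resolvents, and Park and Ryu [15] found the optimal cost for one nonexpansive mapping. We know of no earlier bound on the total number of evaluations needed for (1.4).

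The purpose of this paper is to remove (1.5) and to determine what this costs. We construct an algorithm with three properties.

1. It converges strongly without (p), without weak continuity of $\phi$ and without Lipschitz continuity of $\psi$, under assumptions (A1)–(A4) below (Theorem 3.1). For strongly monotone $\phi$ that is continuous and bounded on bounded sets, it uses only forward evaluations and projections (Proposition 3.1).
2. For Lipschitz data and strongly monotone $\phi$, it reaches residual $\varepsilon$ with $O(\kappa R^2/\varepsilon^2)$ evaluations of $(\phi,\varphi)$ if $D=H$, and with an extra factor $1+\log\kappa$ in general (Theorem 3.2 and Corollary 3.1). Here $\kappa$ is the condition number of $\phi$, and $R$ bounds the distance from the image of the starting point to $\phi(\Xi)$.
3. For $D=H$, $\kappa\ge3$ and $\varepsilon\le R/52$, this order is optimal in high dimension among all randomized algorithms, even when $\psi$ is affine, monotone and known in advance (Theorem 3.3).

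## 2. PRELIMINARIES

The metric projection onto a nonempty closed convex set $Q$ is nonexpansive. For $u\in H$ and $p\in Q$, it satisfies

$$\langle u-\mathrm{proj}_Q[u],\,p-\mathrm{proj}_Q[u]\rangle\le0,\tag{2.6}$$

$$\|\mathrm{proj}_Q[u]-p\|^2\le\|u-p\|^2-\|u-\mathrm{proj}_Q[u]\|^2.\tag{2.7}$$

Let $\tau,\vartheta>0$. We call $\phi$ *$\tau$-strongly monotone*, and $\varphi$ *$\vartheta$-inverse strongly $\phi$-monotone*, if respectively

$$\langle\phi(x)-\phi(y),x-y\rangle\ge\tau\|x-y\|^2,\qquad\langle\varphi(x)-\varphi(y),\phi(x)-\phi(y)\rangle\ge\vartheta\|\varphi(x)-\varphi(y)\|^2$$

for all $x,y\in D$. If $\phi$ is $\tau$-strongly monotone and $\Lambda$-Lipschitz, its *condition number* is $\kappa=\Lambda/\tau$. The whole space counts as a half-space. The following three facts are standard.

**Lemma 2.1.** *For $w,a\in H$, the norm of $r_s=w-\mathrm{proj}_C[w-sa]$ is nondecreasing in $s>0$.*

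*Proof.* Let $s<t$. Two applications of (2.6) give $\langle r_s/s-r_t/t,r_s-r_t\rangle\le0$. Hence $(\|r_s\|/s-\|r_t\|/t)(\|r_s\|-\|r_t\|)\le0$, which excludes $\|r_s\|>\|r_t\|$. $\square$

**Lemma 2.2** (Browder; see [2]). *Let $T:C\to C$ be nonexpansive. Its fixed point set is closed and convex. If $w_n\in C$, $w_n\rightharpoonup w$ and $w_n-Tw_n\to0$, then $Tw=w$.*

**Lemma 2.3** ([21]). *Suppose that, for all large $n$, we have $a_n\ge0$, $s_n\in(0,1)$ and $a_{n+1}\le(1-s_n)a_n+s_nb_n+e_n$. If $\sum s_n=\infty$, $\limsup b_n\le0$ and $\sum|e_n|<\infty$, then $a_n\to0$.*

## 3. MAIN RESULTS

Let $f:D\to H$ be the viscosity operator. Our standing assumptions are as follows.

- **(A1)** $C\subset\phi(D)$ and $\Xi\ne\emptyset$.
- **(A2)** $\varphi$ is $\vartheta$-inverse strongly $\phi$-monotone.
- **(A3)** $\|f(x)-f(y)\|\le q\|\phi(x)-\phi(y)\|$ on $D$ for some $q\in[0,1)$.
- **(A4)** One of the following holds:
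  - **(a)** $\psi$ is continuous and quasimonotone on $H$, and every zero of $\psi$ in $C$ belongs to $\mathrm{Sol}_d(C,\psi)$;
  - **(b)** $\psi$ is continuous on $C$, and a dense sequence $\{c_j\}_{j\ge1}$ in $C$ is given.

By (A2) and (A3), we can write $\varphi=A\circ\phi$ and $f=G\circ\phi$, where $A,G:\phi(D)\to H$, the map $A$ is $\vartheta$-inverse strongly monotone, and $G$ is a $q$-contraction. Fix $\alpha\in(0,2\vartheta]$. Since

$$\|(I-\alpha A)u-(I-\alpha A)v\|^2\le\|u-v\|^2-\alpha(2\vartheta-\alpha)\|Au-Av\|^2,$$

the map $T=\mathrm{proj}_C\circ(I-\alpha A)$ is nonexpansive on $\phi(D)$. By (2.6),

$$S:=\phi(\Xi)=\mathrm{Fix}(T)\cap\mathrm{Sol}_d(C,\psi),$$

and this set is nonempty, closed and convex. The contraction $\mathrm{proj}_S\circ G$ has a unique fixed point $w^*$. It is the unique point of $S$ with

$$\langle Gw^*-w^*,p-w^*\rangle\le0\quad\forall p\in S.\tag{3.8}$$

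The maps $A$, $G$ and $T$ serve only in the analysis. Put $\bar\psi(z)=\psi(z)/\|\psi(z)\|$ if $\psi(z)\ne0$, and $\bar\psi(z)=0$ otherwise.

**Algorithm 3.1.** Choose $x_{-1}\in D$, $\varsigma_0>0$, numbers $t_n\in(0,1)$, bounded tolerances $\delta_n>0$, and integers $K_n\ge1$. Put $w_0=\mathrm{proj}_C[\phi(x_{-1})]$ and $n=0$.

*Step 1.* Find $x_n\in D$ such that $v_n:=\phi(x_n)$ satisfies

$$\|v_n-w_n\|\le\delta_n.\tag{3.9}$$

*Step 2.* Put $\hat v_n=\mathrm{proj}_C[v_n-\alpha\varphi(x_n)]$ and $H_n^1=\{p:\|\hat v_n-p\|\le\|v_n-p\|\}$.

*Step 3.* Put

$$y_n=\mathrm{proj}_C[w_n-\varsigma_n\psi(w_n)],\qquad g_n=w_n-y_n-\varsigma_n[\psi(w_n)-\psi(y_n)],$$

and $H_n^2=\{p:\langle g_n,p-y_n\rangle\le0\}$. If $\varsigma_n\|\psi(w_n)-\psi(y_n)\|\le\frac12\|w_n-y_n\|$, call $n$ *regular* and set $\varsigma_{n+1}=\varsigma_n$. Otherwise set $\varsigma_{n+1}=\varsigma_n/2$.

*Step 4.* In case (a), put $z_{n,0}=w_n$ and

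$$z_{n,k+1}=\mathrm{proj}_C\big[z_{n,k}-\bar\psi(z_{n,k})/K_n\big],\qquad0\le k<K_n.\tag{3.10}$$

Let $\hat z_n$ be one of these points farthest from $w_n$, and put

$$H_n^3=\{p:\|\hat z_n-p\|^2\le\|w_n-p\|^2+1/K_n\}.$$

In case (b), let $H_n^3$ be a half-space farthest from $w_n$ among $\{p:\langle\psi(c_j),p-c_j\rangle\le0\}$, $j\le K_n$.

*Step 5.* Let $u_n$ be the projection of $w_n$ onto whichever of the half-spaces $H_n^1,H_n^2,H_n^3$ is farthest from it. Put

$$w_{n+1}=\mathrm{proj}_C[t_nf(x_n)+(1-t_n)u_n],\tag{3.11}$$

increase $n$ by one, and go to Step 1.

**Remark 3.1.** (i) Step 1 is always possible by (A1). Proposition 3.1 carries it out without inverting $\phi$. The half-space $H_n^1$ is built at the point $v_n$ actually reached, so it contains $S$ however large the error in (3.9) is.

(ii) Case (a) covers continuous pseudomonotone operators on $H$, and continuous quasimonotone operators with no zero in $C$. In case (a) we have $\mathrm{Sol}(C,\psi)=\mathrm{Sol}_d(C,\psi)$, by a known argument. If $u\in\mathrm{Sol}(C,\psi)$, $\psi(u)\neq0$ and $y\in C$, then $y_s=y+s\psi(u)$ satisfies $\langle\psi(u),y_s-u\rangle>0$ for $s>0$. Hence $\langle\psi(y_s),y_s-u\rangle\ge0$, and we let $s\to0$. Case (b) tests the inequalities in (1.2) exhaustively and covers Example 1.1.

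(iii) The half-space $H_n^2$ comes from projection-contraction methods [17]. Normalized directions were used for quasimonotone problems by Konnov [8].

Put $d_n=\|w_n-u_n\|$, $\Gamma_n=\|w_n-w^*\|^2$ and

$$M=\max\Big\{\|\phi(x_{-1})-w^*\|,\ \frac{\|Gw^*-w^*\|+q\sup_n\delta_n}{1-q}\Big\}.\tag{3.12}$$

**Lemma 3.1.** *For every $n\ge0$:*

*(i) $S\subset H_n^1\cap H_n^2\cap H_n^3$;*

*(ii) $\|v_n-\hat v_n\|\le2(d_n+\delta_n)$, and $\|w_n-y_n\|\le3d_n$ if $n$ is regular;*

*(iii) $\|w_n-w^*\|\le M$, $\|f(x_n)-w^*\|\le M$, and*

$$\Gamma_{n+1}\le t_nM^2+(1-t_n)(\Gamma_n-d_n^2).\tag{3.13}$$

*Proof.* (i) Let $p\in S$. Since $\hat v_n=Tv_n$ and $p=Tp$, we have $p\in H_n^1$. Adding $\langle w_n-\varsigma_n\psi(w_n)-y_n,p-y_n\rangle\le0$ and $\varsigma_n\langle\psi(y_n),p-y_n\rangle\le0$ gives $p\in H_n^2$.

In case (b), $p\in H_n^3$ by (1.2). In case (a), every $y\in C$ satisfies

$$\|z_{n,k+1}-y\|^2\le\|z_{n,k}-y\|^2-\frac2{K_n}\langle\bar\psi(z_{n,k}),z_{n,k}-y\rangle+\frac1{K_n^2}.\tag{3.14}$$

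For $y=p$ the inner products are nonnegative. Summing at most $K_n$ of these inequalities gives $p\in H_n^3$.

(ii) We have $\frac12\|v_n-\hat v_n\|=\mathrm{dist}(v_n,H_n^1)\le\delta_n+d_n$. If $n$ is regular and $w_n\ne y_n$, then

$$\langle g_n,w_n-y_n\rangle\ge\tfrac12\|w_n-y_n\|^2,\qquad0<\|g_n\|\le\tfrac32\|w_n-y_n\|.$$

Hence $d_n\ge\mathrm{dist}(w_n,H_n^2)\ge\frac13\|w_n-y_n\|$.

(iii) By (i) and (2.7), $\|u_n-w^*\|^2\le\Gamma_n-d_n^2$. Also $\Gamma_0\le M^2$. If $\Gamma_n\le M^2$, then

$$\|f(x_n)-w^*\|\le q(M+\delta_n)+\|Gw^*-w^*\|\le M.$$

Now (3.11) and convexity give (3.13), and so $\Gamma_{n+1}\le M^2$. $\square$

The next lemma replaces condition (p).

**Lemma 3.2.** *Let $\delta_n\to0$ and $K_n\to\infty$. If $w_n\rightharpoonup\bar w$ and $d_n\to0$ along a subsequence, then $\bar w\in S$.*

*Proof.* We work along the subsequence. By Lemma 3.1(ii),

$$\|w_n-Tw_n\|\le\|v_n-\hat v_n\|+2\delta_n\to0,$$

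so $\bar w\in\mathrm{Fix}(T)$ by Lemma 2.2.

In case (b), $\langle\psi(c_j),w_n-c_j\rangle\le d_n\|\psi(c_j)\|$ as soon as $K_n\ge j$. Thus $\langle\psi(c_j),\bar w-c_j\rangle\le0$ for all $j$. Density and continuity give $\bar w\in\mathrm{Sol}_d(C,\psi)$.

In case (a), some $p\in H_n^3$ satisfies $\|p-w_n\|\le d_n$. Then $\|\hat z_n-p\|\le d_n+K_n^{-1/2}$, so

$$\max_k\|z_{n,k}-w_n\|\le2d_n+K_n^{-1/2}\to0.\tag{3.15}$$

Suppose that $\langle\psi(y),\bar w-y\rangle>0$ for some $y\in C$. The sequence $\{w_n\}$ is bounded and $\psi$ is continuous at $y$. Hence there is $\varrho>0$ such that, for all large $n$,

$$\langle\psi(u),z-u\rangle>0\quad\text{whenever }\|u-y\|\le\varrho\text{ and }\|z-w_n\|\le\varrho.$$

By (3.15), for large $n$ this applies to every $z=z_{n,k}$.

Taking $u=y$ shows that $z\notin\mathrm{Sol}_d(C,\psi)$, so $\psi(z)\ne0$ by (a). Taking $u=y+\varrho\bar\psi(z)$ and using quasimonotonicity gives $\langle\psi(z),z-u\rangle\ge0$, that is, $\langle\bar\psi(z),z-y\rangle\ge\varrho$. Summing (3.14), we obtain

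$$\|z_{n,K_n}-y\|^2\le\|w_n-y\|^2-2\varrho+1/K_n.$$

Since $\{w_n\}$ is bounded, this contradicts (3.15). $\square$

**Theorem 3.1.** *Assume (A1)–(A4), and let $t_n\to0$, $\sum t_n=\infty$, $\delta_n\to0$ and $K_n\to\infty$. Then $w_n\to w^*$ and $\phi(x_n)\to w^*$. If $\phi$ is strongly monotone, then $\{x_n\}$ converges strongly to the unique $x^\dagger\in\Xi$ satisfying*

$$\langle f(x^\dagger)-\phi(x^\dagger),\phi(y)-\phi(x^\dagger)\rangle\le0\quad\forall y\in\Xi.\tag{3.16}$$

*Proof.* From (3.11) and Lemma 3.1,

$$\Gamma_{n+1}\le t_n^2M^2+(1-t_n)^2(\Gamma_n-d_n^2)+2t_n(1-t_n)\langle f(x_n)-w^*,u_n-w^*\rangle.$$

By (3.9) and (A3), $\langle f(x_n)-Gw^*,u_n-w^*\rangle\le q\Gamma_n+\delta_nM$. Therefore

$$\Gamma_{n+1}\le[1-2(1-q)t_n]\Gamma_n+t_nb_n,$$

where

$$b_n=2t_nM^2+2\delta_nM+2(1-t_n)\langle Gw^*-w^*,u_n-w^*\rangle-(1-t_n)^2\frac{d_n^2}{t_n}.$$

We show that $\limsup b_n\le0$, arguing as in [16]. Otherwise $b_n\ge c>0$ along a subsequence. The first three terms of $b_n$ are bounded, so $d_n^2=O(t_n)\to0$ along it. On a further subsequence $w_n\rightharpoonup\bar w$, and hence $u_n\rightharpoonup\bar w$. Lemma 3.2 gives $\bar w\in S$. Then (3.8) yields

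$$c\le2\langle Gw^*-w^*,\bar w-w^*\rangle\le0,$$

a contradiction.

Lemma 2.3 now gives $w_n\to w^*$, and (3.9) gives $\phi(x_n)\to w^*$. If $\phi$ is $\tau$-strongly monotone, it is injective, and (3.16) is (3.8) for $x^\dagger=\phi^{-1}(w^*)$. Finally, $\tau\|x_n-x^\dagger\|\le\|\phi(x_n)-w^*\|\to0$. $\square$

We now implement Step 1.

**Proposition 3.1.** *Let $w\in\phi(D)$, $F=\phi-w$ and $p_0\in D$. In each of the following cases, evaluations of $\phi$ and projections produce points $p_k\in D$ with $F(p_k)\to0$. Thus (3.9) is reached in finitely many steps.*

*(i) $\phi$ is strongly monotone, continuous and bounded on bounded sets.*

*(ii) $D=H$, and $\phi$ is monotone and continuous.*

*(iii) $\phi$ is $\tau$-strongly monotone and $\Lambda$-Lipschitz. In this case the iteration*

$$\bar p_k=\mathrm{proj}_D[p_k-\lambda F(p_k)],\qquad p_{k+1}=\mathrm{proj}_D[p_k-\lambda F(\bar p_k)],\qquad\lambda=\frac1{2\Lambda},\tag{3.17}$$

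*satisfies*

$$\|F(p_k)\|^2\le\chi\,e^{-k/(3\kappa)}\|F(p_0)\|^2,\tag{3.18}$$

*where $\chi=1$ if $D=H$, and $\chi=\kappa^2$ otherwise.*

*Proof.* Fix $x_w\in D$ with $F(x_w)=0$.

(i) Use the normalized steps of [1]:

$$p_{k+1}=\mathrm{proj}_D[p_k-\lambda_kF(p_k)],\qquad\lambda_k=\frac1{(k+1)\max\{1,\|F(p_k)\|\}}.$$

Then $\|p_{k+1}-x_w\|^2\le(1-2\tau\lambda_k)\|p_k-x_w\|^2+(k+1)^{-2}$. Thus $\{p_k\}$ is bounded, and so $\sum\lambda_k=\infty$. Lemma 2.3 gives $p_k\to x_w$, and continuity gives $F(p_k)\to0$.

(ii) Apply Algorithm 3.1 itself on the constraint set $H$, with the identity transformation, first operator $0$, second operator $F$, and a constant viscosity operator. Its Step 1 is trivial and (A4)(a) holds. By Theorem 3.1, its iterates converge strongly to a point of $\mathrm{Sol}_d(H,F)=F^{-1}(0)$. Continuity finishes the argument.

(iii) The basic extragradient inequality [9] reads

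$$\|p_{k+1}-x_w\|^2\le\|p_k-x_w\|^2-2\lambda\langle F(\bar p_k),\bar p_k-x_w\rangle-(1-\lambda^2\Lambda^2)\|p_k-\bar p_k\|^2.$$

The two subtracted terms add up to at least

$$\frac1\kappa\|\bar p_k-x_w\|^2+\frac34\|p_k-\bar p_k\|^2\ge\frac3{8\kappa}\|p_k-x_w\|^2.$$

Since $\tau\|p-x_w\|\le\|F(p)\|\le\Lambda\|p-x_w\|$, we get (3.18) with $\chi=\kappa^2$.

For $D=H$ we estimate the residual directly, as in [6]. Put $a=F(p_k)$, $b=F(\bar p_k)$ and $c=F(p_{k+1})$. Then $p_k-p_{k+1}=\lambda b$ and $\bar p_k-p_{k+1}=\lambda(b-a)$. Hence $2\langle a-c,b\rangle\ge\|b\|^2/\kappa$ and $\|c-b\|\le\frac12\|a-b\|$. It follows that

$$\|a\|^2-\|c\|^2=2\langle a-c,b\rangle+\|a-b\|^2-\|c-b\|^2\ge\frac{\|b\|^2}\kappa+\frac34\|a-b\|^2\ge\frac3{8\kappa}\|a\|^2.$$

This gives (3.18) with $\chi=1$. $\square$

We next count all evaluations, including those made in Step 1. Suppose that $\psi$ is $L$-Lipschitz on $\phi(D)$, and put $\beta=\min\{\varsigma_0,1/(4L)\}$. Define the residual

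$$r(x)=\max\Big\{\big\|\phi(x)-\mathrm{proj}_C[\phi(x)-\alpha\varphi(x)]\big\|,\ \big\|\phi(x)-\mathrm{proj}_C[\phi(x)-\beta\psi(\phi(x))]\big\|\Big\}.\tag{3.19}$$

It vanishes exactly when $x$ satisfies (1.4) with $\mathrm{Sol}$ in place of $\mathrm{Sol}_d$. In case (a), this means $x\in\Xi$.

**Theorem 3.2.** *Assume (A1)–(A4). Let $\phi$ be $\tau$-strongly monotone and $\Lambda$-Lipschitz, and let $\psi$ be $L$-Lipschitz on $\phi(D)$. Take*

$$t_n=\frac1{n+2},\qquad\delta_n=\frac\delta{\sqrt{n+1}}\quad(\delta>0),\qquad K_n\to\infty.$$

*In Step 1, run (3.17) from $p_0=x_{n-1}$ until (3.9) holds. Put $\ell=\max\{0,\lceil\log_2(2L\varsigma_0)\rceil\}$. Then $x_n\to x^\dagger$, and for every $N\ge\max\{1,2\ell\}$,*

$$\min_{n<N}r(x_n)\le\frac{17(M+\delta)}{\sqrt N}.\tag{3.20}$$

*The first $N$ iterations evaluate $\varphi$ and $f$ each $N$ times, $\psi$ at most $\sum_{n<N}(K_n+2)$ times, and $\phi$ at most*

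$$1+2N\Big[1+3\kappa\log\big(\chi(7+12M^2/\delta^2)\big)\Big]\tag{3.21}$$

*times.*

*Proof.* Convergence follows from Theorem 3.1. Multiplying (3.13) by $n+2$ gives

$$(n+2)\Gamma_{n+1}\le M^2+(n+1)\Gamma_n-(n+1)d_n^2.$$

Summing, we get

$$\sum_{n<N}(n+1)d_n^2\le(N+1)M^2\qquad\text{for every }N\ge0.\tag{3.22}$$

An index $n$ can fail to be regular only if $\varsigma_n>1/(2L)$. Hence at most $\ell$ indices are not regular, and $\varsigma_n\ge\beta$ for all $n$.

The map $w\mapsto w-\mathrm{proj}_C[w-\beta\psi(w)]$ is $3$-Lipschitz on $\phi(D)$. By Lemma 2.1, its norm at $w_n$ is at most $\|w_n-y_n\|$. Lemma 3.1(ii) and (3.9) therefore give $r(x_n)\le3(d_n+\delta_n)$ for regular $n$. Consequently,

$$\sum_{n<N,\ n\text{ regular}}(n+1)\,r(x_n)^2\le18N(2M^2+\delta^2).$$

At least $N/2$ indices occur in this sum, so their weights $n+1$ add up to at least $N^2/8$. Thus $\min_{n<N}r(x_n)^2\le288(M+\delta)^2/N$, which proves (3.20).

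Only the count for $\phi$ needs proof. Let $\omega_n=\|\phi(x_{n-1})-w_n\|$ be the initial residual in Step 1. Then $\omega_0\le M$. For $n\ge1$, (3.11) and Lemma 3.1(iii) give

$$\omega_n\le\delta_{n-1}+\|w_n-w_{n-1}\|\le\delta_{n-1}+\frac{2M}{n+1}+d_{n-1}.$$

Hence

$$\frac{\omega_n^2}{\delta_n^2}\le6+\frac{6M^2}{\delta^2}+\frac{6n\,d_{n-1}^2}{\delta^2}.$$

By (3.22) with $N-1$ in place of $N$, the mean of $\omega_n^2/\delta_n^2$ over $n<N$ is at most $6+12M^2/\delta^2$.

By (3.18), Step 1 of iteration $n$ takes at most $1+3\kappa\log\big(\chi(1+\omega_n^2/\delta_n^2)\big)$ steps, each with two new evaluations of $\phi$. Concavity of the logarithm gives (3.21). $\square$

**Corollary 3.1.** *In Theorem 3.2, suppose that $\mathrm{dist}(\phi(x_{-1}),\phi(\Xi))\le R$. Take $f\equiv\phi(x_{-1})$, $\delta=R$ and $\varsigma_0=1/(4L)$. For $0<\varepsilon\le R$, a point with $r(x)\le\varepsilon$ is found with $O(\kappa R^2/\varepsilon^2)$ evaluations of $(\phi,\varphi)$ if $D=H$, and with $O(\kappa(1+\log\kappa)R^2/\varepsilon^2)$ evaluations in general. The implied constants are absolute.*

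*Proof.* Here $q=0$, $\ell=0$ and $w^*=\mathrm{proj}_S[\phi(x_{-1})]$, so $M\le R$. Take $N=\lceil(34R/\varepsilon)^2\rceil$. $\square$

The bound is a product of a cost $\kappa$ for the transformation and a cost $R^2/\varepsilon^2$ for the two inequalities. We now show that no method can avoid this product.

An *algorithm* chooses query points, and finally an output, by measurable rules. These may depend on a random seed and on all previous answers. Each query $x$ returns $(\phi(x),\varphi(x))$. The proof uses two standard devices: a chain of hidden directions [13, 15], and thresholds combined with a random rotation [20].

**Theorem 3.3.** *Let $\kappa\ge3$ and $0<\varepsilon\le R/52$. There are a dimension $\nu$ and an affine, monotone, $1$-Lipschitz operator $\psi$ on $H=\mathbb R^\nu$ with the following property. Let $C=D=H$, $\alpha=1$ and $\beta=1/4$. For every randomized algorithm that knows $\psi$ and makes fewer than $10^{-4}\kappa R^2/\varepsilon^2$ queries, there are $\phi$ and $\varphi$ such that:*

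*(i) $\phi$ is onto, strongly monotone and Lipschitz, with condition number at most $\kappa$;*

*(ii) $\varphi$ is $1$-inverse strongly $\phi$-monotone;*

*(iii) $\|\phi(0)-\phi(x^*)\|\le R$ for some $x^*\in\Xi$;*

*(iv) with probability at least $1/2$, the output $x$ satisfies $r(x)>\varepsilon$.*

*Proof.* Put

$$s=13\varepsilon,\quad k=\Big\lfloor\frac{\kappa-1}2\Big\rfloor,\quad J=\Big\lfloor\frac{R^2}{4s^2}\Big\rfloor,\quad m=kJ,\quad P=m-2k,$$

$$\gamma=\frac s{2m\sqrt k},\qquad\rho=s\sqrt{km}.$$

Then $k\ge\kappa/5$, $J\ge4$ and $J\ge R^2/(5s^2)$. Hence $P\ge kJ/2\ge\kappa R^2/(8450\,\varepsilon^2)$, and the algorithm makes fewer than $P$ queries.

*The instances.* Let $e_1,\dots,e_m$ be orthonormal in $\mathbb R^\nu$. Let $\Pi$ be the projection onto the ball of radius $\rho$ about $0$, and let $\sigma(t)=\mathrm{sign}(t)\max\{|t|-\gamma,0\}$. Define

$$U(x)=\sum_{i=1}^{m-1}\sigma(\langle\Pi x,e_i\rangle)\,e_{i+1},\qquad b=\frac s{\sqrt k}\sum_{i=1}^ke_i,$$

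$$\varphi(x)=x-U(x)-b,\qquad\phi(x)=\varphi(x)+\frac xk.$$

Since $U$ is nonexpansive, $\varphi$ is monotone and $2$-Lipschitz. So $\phi$ is $\frac1k$-strongly monotone and $(2+\frac1k)$-Lipschitz, hence onto, and its condition number is $2k+1\le\kappa$. Moreover,

$$\langle\varphi(x)-\varphi(y),\phi(x)-\phi(y)\rangle=\|\varphi(x)-\varphi(y)\|^2+\tfrac1k\langle\varphi(x)-\varphi(y),x-y\rangle\ge\|\varphi(x)-\varphi(y)\|^2.$$

This proves (i) and (ii).

Let $x^*=\sum_{i=1}^m\xi_ie_i$, where $\xi_i=\min\{i,k\}\,s/\sqrt k-(i-1)\gamma$. Then $\gamma\le\xi_i\le s\sqrt k$, so $\Pi x^*=x^*$ and $\sigma(\xi_i)=\xi_i-\gamma$. It follows that $\varphi(x^*)=0$ and $\phi(x^*)=x^*/k$. Thus

$$\|\phi(0)-\phi(x^*)\|\le\|b\|+\rho/k=s(1+\sqrt J)\le R.$$

Let $W=\{m-k+1,\dots,m\}$, and define

$$e=\frac1{\sqrt k}\sum_{i\in W}e_i,\qquad c^*=\frac1{k^{3/2}}\sum_{i\in W}\xi_i,\qquad\psi(w)=(\langle w,e\rangle-c^*)\,e.$$

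Then $\psi(\phi(x^*))=0$. Since $\psi$ is monotone, $x^*\in\Xi$, which proves (iii). Also $c^*\ge s/2$, because $\xi_i\ge s\sqrt k/2$ for $i\in W$.

*A necessary condition for a small residual.* We claim that

$$|\langle\Pi x,e_{m-k}\rangle|\le\gamma\quad\Longrightarrow\quad r(x)>\varepsilon.\tag{3.23}$$

Under the hypothesis of (3.23), $\langle x,e_{m-k+1}\rangle=\langle\varphi(x),e_{m-k+1}\rangle$. For the other $i\in W$, since $\Pi x$ is a multiple of $x$ by a factor in $(0,1]$,

$$|\langle x,e_i\rangle|\le|\langle\varphi(x),e_i\rangle|+|\langle x,e_{i-1}\rangle|.$$

By induction and the Cauchy–Schwarz inequality, $|\langle x,e_i\rangle|\le\sqrt k\,\|\varphi(x)\|$ for all $i\in W$. Hence $|\langle x,e\rangle|\le k\|\varphi(x)\|$, and so $|\langle\phi(x),e\rangle|\le2\|\varphi(x)\|$.

Here $r(x)=\max\{\|\varphi(x)\|,\frac14\|\psi(\phi(x))\|\}$. Therefore

$$\frac s2\le c^*\le\|\psi(\phi(x))\|+2\|\varphi(x)\|\le6r(x).$$

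Thus $r(x)\ge13\varepsilon/12$, which proves (3.23).

*Hiding the chain.* Fix the vectors $e_i$ with $i\le k$ or $i\in W$. They determine $b$ and $\psi$. Choose $e_{k+1},\dots,e_{k+P}$ as a uniformly random orthonormal system in their orthogonal complement. Note that $k+P=m-k$.

Fix the seed of the algorithm. After adding dummy queries, we may assume that it produces $P$ points, the last being its output. Consider the modified run $z_1,\dots,z_P$ in which the $j$-th query is answered with the terms $k+j\le i\le k+P$ deleted from $U$. That answer involves only the fixed vectors and $e_{k+1},\dots,e_{k+j}$. So $z_j$ is a function of $e_{k+1},\dots,e_{k+j-1}$.

Conditionally on these vectors, each $e_{k+j'}$ with $j'\ge j$ is uniform on the unit sphere of a subspace of dimension at least $\nu-m$. Chebyshev's inequality gives

$$\mathbb P\big(|\langle\Pi z_j,e_{k+j'}\rangle|>\gamma\big)\le\frac{\rho^2}{\gamma^2(\nu-m)}.$$

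Take $\nu\ge m+2P^2\rho^2/\gamma^2$. With probability at least $1/2$, we then have $|\langle\Pi z_j,e_{k+j'}\rangle|\le\gamma$ for all $j\le j'\le P$.

On this event all deleted terms vanish. By induction, the modified run is the true run, and (3.23) applies to its output. Averaging over the seed, we find one choice of the hidden vectors for which (iv) holds. $\square$

Finally, we return to the setting of [24].

**Corollary 3.2.** *Let $\phi:C\to C$ be onto and $\tau$-strongly monotone, and let $\varphi:C\to H$ be inverse strongly $\phi$-monotone. Let $\mathcal C:C\to H$ be a $\theta$-contraction, and let $\xi>0$ satisfy $\theta\xi<\tau$. Assume $\Xi\ne\emptyset$ and (A4). With $D=C$, $f=\xi\mathcal C$ and parameters as in Theorem 3.1, the sequence $\{x_n\}$ converges strongly to the solution of (3.16). If $\phi$ is continuous and bounded on bounded sets, no inversion of $\phi$ is needed.*

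*Proof.* Since $\tau\|x-y\|\le\|\phi(x)-\phi(y)\|$, assumption (A3) holds with $q=\theta\xi/\tau$. Apply Theorem 3.1 and Proposition 3.1(i). $\square$

## 4. CONCLUDING REMARKS

Corollary 3.2 gives strong convergence to the viscosity solution in the setting of [24] without condition (p), weak continuity of $\phi$, or Lipschitz continuity of $\psi$. It does so for a new algorithm, not for the one in [24]. When $C$ is separable, only continuity on $C$ is required of $\psi$. Otherwise we assume (A4)(a), which excludes the situation of Example 1.1. Our explicit implementations of Step 1 use norm continuity of $\phi$. Without it, the exact inversion assumed in [24] remains an admissible Step 1.

For Lipschitz data on the whole space, with $\kappa\ge3$ and $\varepsilon\le R/52$, Corollary 3.1 and Theorem 3.3 show that the dimension-free number of evaluations of $(\phi,\varphi)$ is $\Theta(\kappa R^2/\varepsilon^2)$. The hard instances have $C=H$ and satisfy the assumptions that [24] places on $\phi$, $\varphi$ and $\psi$. So the lower bound applies to every method that solves (1.5) by evaluating $\phi$. These bounds concern the residual (3.19), not the distance to $x^\dagger$, and we do not claim that our number of evaluations of $\psi$ is optimal.

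Two questions remain. Is the factor $\log\kappa$ necessary when $D\ne H$? What is the optimal dependence on $\kappa$ when $\phi$ is the gradient of a convex function?
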